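# Semidefinite relaxations of the graph partitioning problem: dilation about the barycenter, up to constant factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolkowicz and Zhao showed that the barycenter of the lifted partitions lies in the relative interior of the minimal face of their semidefinite relaxation of the graph partitioning problem. A quantitative strengthening is proved here. Suppose that $n\ge4$ nodes are divided into $k\ge2$ sets of sizes $m_1\ge\dots\ge m_k\ge2$. Shrink the feasible set towards the barycenter until it fits inside the convex hull of the lifted partitions. Up to absolute constants, the factor required is
$$\max_a\ (n/m_a)^2\log\bigl(2+(m_a^2+\dots+m_k^2)/n\bigr).$$
The order of the corresponding factor for cut objectives is found whenever that factor is finite, i.e. for $2\le m_1\le n-2$. For equal sets of size at least two it is $k\log(n/k)$, and it becomes $k\log(1+n/k^2)$ when nonnegativity constraints are added. If all sets have size at least $n^{1/2+\varepsilon}$, with $\varepsilon>0$ fixed, then nonnegativity improves both factors by at most a constant. All upper bounds come from randomized polynomial-time rounding.

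*MSC:* 90C22; 90C27; 68W25

*Keywords:* Graph partitioning; Semidefinite programming relaxations; Barycenter; Grothendieck inequality

## 1. Introduction

This paper measures how closely the semidefinite programming (SDP) relaxation of Wolkowicz and Zhao [22] approximates the graph partitioning problem (GP) with prescribed, possibly unequal, set sizes. Their main structural result [22, Theorem 3.1] describes the barycenter $\hat Y$ of the lifted partitions. This point lies in the relative interior of the smallest face of the semidefinite cone that contains the feasible set $\mathcal F$. Thus $\mathcal F$ generates the same face as the convex hull $\mathcal Q$ of the lifted partitions.

That result does not say how much larger $\mathcal F$ is than $\mathcal Q$. When every set has at least two nodes, we prove the stronger statement
$$\mathcal Q\subset\mathcal F\subset\hat Y+\rho\,(\mathcal Q-\hat Y)$$
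and determine the least $\rho$ up to an absolute constant. We then treat the cut objective separately. This gives the worst-case quality of the SDP bound, measured from the average cut.

### 1.1. Background

We are given $n\ge4$ nodes, symmetric weights $w_{ij}$, and sizes $m_1\ge\dots\ge m_k\ge1$ with sum $n$, where $k\ge2$. A *partition* is an $n\times k$ matrix $X$ of zeros and ones, with row sums $1$ and column sums $m_a$. GP asks for a partition that minimizes $\sum_{i<j}w_{ij}(1-(XX^\top)_{ij})$.

Eigenvalue bounds for GP are due to Donath and Hoffman [7] and to Rendl and Wolkowicz [20]. Karisch and Rendl [14] studied SDP bounds for equal sizes, and van Dam and Sotirov [6] discuss later bounds for general sizes. Slater points and minimal faces have since been studied for general combinatorial relaxations, see e.g. [13,21]. For the maximization problem with nonnegative weights there are multiplicative guarantees, such as those of Frieze and Jerrum [9]. These give no guarantee on the improvement over a random partition when that improvement is small.

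Without size constraints, this improvement is well understood. For quadratic forms on $\{\pm1\}^n$, the SDP overestimates it by a factor $O(\log n)$ [3,16,17], and Alon et al. [1] showed that this order is attained. Håstad [12] treated larger alphabets. Räty, Sudakov and Tomon [19] used an SDP of this kind to estimate positive discrepancy, and hence minimum bisections of regular graphs. Chen and Zhou [5] gave fixed-parameter algorithms for beating the average when there are two sets, each of linear size.

These results suggest the order $\log n$ for a bounded number of sets of comparable size. We know of no earlier determination of the dependence on $k$ and on the sizes.

### 1.2. Outline

The main result is Theorem 4.1, which gives the order of $\rho$ for $m_k\ge2$. Section 2 recalls the relaxation and constructs the points and inequalities used for lower bounds. Section 3 contains the rounding lemmas, and Section 4 the main theorem. Section 5 treats cut objectives for $2\le m_1\le n-2$. Section 6 adds nonnegativity constraints, for large sets and for equal sets.

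We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to positive absolute constants. Running times refer to exact real arithmetic and exact sampling.

## 2. The SDP relaxation

Put $p_a=m_a/n$ and $r=n-m_1$. The vector of ones is $e$, and $[\cdot]$ is the indicator of a statement. The lifting of a partition is $Y_X=\binom{1}{\operatorname{vec}X}\binom{1}{\operatorname{vec}X}^\top$, and $\mathcal Q=\operatorname{conv}\{Y_X\}$.

The feasible set $\mathcal F$ of [22, (2.4)] consists of the Gram matrices $Y$ of vectors $v_0,v_{ia}$ with
$$\|v_0\|=1,\qquad \sum_av_{ia}=v_0,\qquad \sum_iv_{ia}=m_av_0,\qquad \langle v_{ia},v_{ib}\rangle=0\quad(a\ne b).\tag{2.1}$$
The two sums express the norm constraints, and the last condition is the gangster constraint. The arrow constraint follows: $y_{ia}:=\langle v_0,v_{ia}\rangle=\|v_{ia}\|^2$. So the matrix $y$ is nonnegative, with row sums $1$ and column sums $m_a$. Also,
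$$\sum_bY_{ia,jb}=y_{ia},\qquad \sum_{j\ne i}Y_{ia,jb}=(m_b-[a=b])\,y_{ia}.\tag{2.2}$$
The entrywise nonnegative members of $\mathcal F$ form the *doubly nonnegative* relaxation $\mathcal F^+$.

Define $B_{ij}=\sum_aY_{ia,ja}$. Then
$$B\succeq yy^\top,\qquad B_{ii}=1,\qquad (Be)_i=\sum_am_ay_{ia},\tag{2.3}$$
and the objective of the relaxation is the *cut function* $w(Y)=\sum_{i<j}w_{ij}(1-B_{ij})$.

The barycenter $\hat Y$ is the average of all the $Y_X$. At this point $y_{ia}=p_a$, and for $i\neq j$,
$$\hat Y_{ia,jb}=\pi_{ab}:=\frac{m_a(m_b-[a=b])}{n(n-1)},\qquad B_{ij}=q:=\sum_a\pi_{aa}.$$

For $\mathcal K=\mathcal F$ or $\mathcal F^+$, let $\rho(\mathcal K)$ be the least $\rho\ge1$ such that
$$f(\hat Y)-f(Y)\le\rho\,\bigl(f(\hat Y)-\min_{\mathcal Q}f\bigr)\quad\text{for all }Y\in\mathcal K\tag{2.4}$$
and all affine $f$. It is $\infty$ if no such $\rho$ exists. By separation, (2.4) is equivalent to $\mathcal K\subset\hat Y+\rho(\mathcal Q-\hat Y)$.

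Define $\rho_{\rm cut}(\mathcal K)$ in the same way, using only cut functions. Adding a constant to all weights changes $w$ by a constant on $\mathcal F$. Hence $\rho_{\rm cut}$ is the same whether we allow only nonnegative weights or all affine functions of $B$.

All lower bounds use the following consequence of (2.4). For affine $h$, $Y\in\mathcal K$ and $\alpha,\beta>0$,
$$h\ge0\text{ on }\mathcal Q,\quad h(\hat Y)\le\alpha,\quad h(Y)\le-\beta\quad\Longrightarrow\quad\rho(\mathcal K)\ge\beta/\alpha.\tag{2.5}$$
If $h$ depends only on $B$, the same bound holds for $\rho_{\rm cut}(\mathcal K)$.

Take $n$ *slots*, of which $m_a$ carry the label $a$. A *cube* consists of a bijection between nodes and slots, together with $N$ disjoint ordered pairs of slots. Let pair $t$ have labels $(a_t,a_t')$ and nodes $(i_t,i_t')$. For $z\in\{\pm1\}^N$, exchange the two nodes of each pair with $z_t=-1$. The resulting partition is
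$$X(z)=X(0)+\tfrac12\sum_tz_t\,(e_{i_t}-e_{i_t'})\,\delta_t^\top,\qquad \delta_t=e_{a_t}-e_{a_t'},\tag{2.6}$$
where $X(0)$ denotes the average over $z$. We use two families of feasible points.

*Cube points.* Suppose $a_t\ne a_t'$ for all $t$, and let $v_0,u_1,\dots,u_N$ be unit vectors. Put
$$v_{i_ta_t}=v_{i_t'a_t'}=\tfrac12(v_0+u_t),\qquad v_{i_ta_t'}=v_{i_t'a_t}=\tfrac12(v_0-u_t).$$
For an unpaired node $i$ in a slot with label $a$, put $v_{ia}=v_0$. All other vectors are zero. Then (2.1) holds. If all $u_t\perp v_0$, then $Y\in\mathcal F^+$. If $N=2$ and $v_0+u_1+u_2=0$, then $Y_{i_1a_1,i_2a_2}=-1/8$.

*Tensor points.* Let $\xi_1,\dots,\xi_n$ be unit vectors with sum zero. Let $\chi_1,\dots,\chi_k$ satisfy $\langle\chi_a,\chi_b\rangle=p_a[a=b]-p_ap_b$. The vectors $v_{ia}=p_av_0\oplus(\xi_i\otimes\chi_a)$ satisfy (2.1), and
$$B_{ij}=\bar p+(1-\bar p)\langle\xi_i,\xi_j\rangle,\qquad \bar p=\sum_ap_a^2.\tag{2.7}$$
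Any $N\le n/2-1$ of the $\xi_i$ can be prescribed: add their negatives, and then $n-2N\geq 2$ unit vectors with sum zero. In particular, we can arrange $\xi_2=-\xi_1$.

The logarithms in the lower bounds come from the next lemma. Its construction penalizes the nonlinear part of a function on the sphere. This device is familiar from lower bounds for Grothendieck-type inequalities, see e.g. [15].

**Lemma 2.1.** *Let $d\ge1$ and $N\ge K_d:=128\cdot9^d$. There are unit vectors $u_1,\dots,u_N$ and a symmetric $N\times N$ matrix $C$ such that:*

1. *$x^\top Cx\ge0$ for all $x\ge0$;*
2. *$Ce\ge0$ and $e^\top Ce=8$;*
3. *$\sum_{s,t}C_{st}\langle u_s,u_t\rangle=-d$;*
4. *$|C_{st}|\le K_d/N^2$, and hence $|\operatorname{trace}C|\le K_d/N$.*

**Proof.** Extend the standard basis of $\mathbb R^d$ to a maximal set of unit vectors at mutual distances at least $1$. By a volume comparison, this set has at most $3^d$ elements. Let $U$ have these vectors and their negatives as its $\nu\le2\cdot3^d$ rows. Then $U^\top e=0$ and $U^\top U\succeq I$. By maximality, for each $z\in\mathbb R^d$ some entry of $Uz$ is at most $-\|z\|/2$.

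Decompose $x\in\mathbb R^\nu$ as $x=\alpha e+Uz+x'$, with $x'$ orthogonal to $e$ and to the columns of $U$. Define the symmetric matrix $C_0$ by
$$x^\top C_0x=8\alpha^2+8\|x'\|^2-\|z\|^2.$$
If $x\ge0$, then $0\le\alpha-\|z\|/2+\|x'\|$, so $x^\top C_0x\ge0$. Moreover $C_0e=(8/\nu)e$, $\operatorname{trace}U^\top C_0U=-d$, and $\|C_0\|\le8$.

Put $L=\lfloor N/\nu\rfloor\ge N/(2\nu)$. Replace each entry of $C_0$ by a constant $L\times L$ block with the same total, and repeat each row of $U$ $L$ times. Pad the matrix with zeros and the list of vectors with arbitrary unit vectors. The entries are at most $8/L^2\le K_d/N^2$ in absolute value. □

We will choose $d$ maximal subject to $K_d\le Z$, where $Z$ exceeds a large absolute constant. Then $d$ is large and $d\asymp\log Z$.

## 3. Rounding

In a *random cube*, the slot pairs are chosen in any way, and the bijection is uniform and independent of them. The *uniform cube* has $N=\lfloor n/2\rfloor$ uniformly chosen slot pairs. Random pairing is a standard way to remove a size constraint. It is combined with hypercontractivity in [5].

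Fix an affine $f$ and write $f(X)$ for $f(Y_X)$. On a cube,
$$f(X(z))=f_\emptyset+\sum_tf_tz_t+\sum_{s\ne t}f_{st}z_sz_t,\qquad \Lambda:=\Bigl(\sum_{s\ne t}f_{st}^2\Bigr)^{1/2}.$$
The coefficient $f_{st}=f_{ts}$ depends only on the nodes and labels in pairs $s$ and $t$. For a random cube, $\mathbb Ef_\emptyset=f(\hat Y)$.

The *gain* of a random partition $X$ is $f(\hat Y)-\mathbb Ef(X)$. Each upper bound below uses a bounded number of random partitions, all sampled in polynomial time. We add a uniform one, keep the partition with the smallest value of $f$, and denote its gain by $\Gamma$. Thus $\Gamma$ is at least the gain of each procedure used, and
$$0\le\Gamma\le f(\hat Y)-\min_{\mathcal Q}f.$$

**Lemma 3.1.** *For a random cube:*

1. *$\mathbb E\Lambda\le18\,\Gamma$;*
2. *if $\mathcal M$ is a matching on $\{1,\dots,N\}$, possibly random and depending on the cube, then $2\,\mathbb E\sum_{\{s,t\}\in\mathcal M}|f_{st}|\le\Gamma$.*

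**Proof.** Let $\phi(z)=f(X(z))-f_\emptyset$. A polynomial of degree at most two in independent uniform signs satisfies $\|\phi\|_4\le3\|\phi\|_2$ (Bonami's lemma [18, Chapter 9]). Hölder's inequality then gives $\|\phi\|_1\ge\|\phi\|_2/9\ge\Lambda/9$. The better of two independent uniform points $z,z'$ has mean value
$$f_\emptyset-\tfrac12\mathbb E|\phi(z)-\phi(z')|\le f_\emptyset-\tfrac12\|\phi\|_1.$$
This proves 1. For 2, choose $z$ uniformly subject to $f_{st}z_sz_t=-|f_{st}|$ for all $\{s,t\}\in\mathcal M$. □

The next lemma is a version of truncated Gaussian rounding [3,16]. We rescale so that the error is orthogonal to the Gaussians, as in Rietz's method (see [2]).

**Lemma 3.2.** *Attach vectors $u_0,\dots,u_N$ of norm at most $T$ to a random cube. Put $\psi_t=\|u_t\|^2\exp(-T^2/(2\|u_t\|^2))$, with $\psi_t=0$ if $u_t=0$. There are numbers $\Delta_{st}$, depending on the cube, with $|\Delta_{st}|\le4\sqrt{\psi_s\psi_t}$ and*
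$$-\mathbb E\Bigl[\sum_tf_t\langle u_0,u_t\rangle+\sum_{s\ne t}f_{st}\langle u_s,u_t\rangle\Bigr]\le9T^2\Gamma+\mathcal E,\qquad \mathcal E:=\mathbb E\sum_{s\ne t}|f_{st}\Delta_{st}|.$$
*If $u_0=0$ and all $\|u_t\|^2\le2$, then also $|\Delta_{st}|\le4\exp(-T^2/4)\,|\langle u_s,u_t\rangle|$.*

**Proof.** Fix the cube. Write $u_t=\alpha_tu_0/\|u_0\|+u_t'$ with $u_t'\perp u_0$. If $u_0=0$, take $\alpha_t=0$ and $u_t'=u_t$.

Let $g_t$ be jointly Gaussian and centered, with covariances $\langle u_s',u_t'\rangle$. Let $\bar g_t$ be the point of $[-T,T]$ nearest to $g_t$. Put
$$\gamma_t=\Pr(|g_t|\le T)>\tfrac12,\qquad D_t=\bar g_t/\gamma_t-g_t.$$
Then $\mathbb ED_t=0$, and Gaussian integration by parts gives $\mathbb ED_tg_s=0$ for all $s$. Since $(\bar g_t-g_t)/\gamma_t$ differs from $D_t$ by a multiple of $g_t$,
$$\mathbb ED_t^2\le4\,\mathbb E(|g_t|-T)_+^2\le4\psi_t.$$
The last step uses $(x+T)^2\ge x^2+T^2$ in the Gaussian density, and $\|u_t'\|\le\|u_t\|$.

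Let $\eta$ be an independent sign with mean $\|u_0\|/(3T)$. Given $\eta$ and the $g_t$, choose independent signs $z_t$ with means $(\eta\alpha_t+\bar g_t/\gamma_t)/(3T)\in[-1,1]$. With $\Delta_{st}=\mathbb ED_sD_t$, we get
$$9T^2\,\mathbb Ez_t=\langle u_0,u_t\rangle,\qquad 9T^2\,\mathbb Ez_sz_t=\langle u_s,u_t\rangle+\Delta_{st}\quad(s\ne t).$$
The gain of $X(z)$ is at most $\Gamma$, which gives the first assertion.

The second follows from Gebelein's inequality [11]: if $g,g'$ are jointly Gaussian with correlation $c$, then centered square-integrable functions of them satisfy $|\mathbb ED(g)D'(g')|\le|c|\,\|D\|_2\|D'\|_2$. □

Taking $T$ so large that the error is small on every cube would cost a factor $\log n$. The next lemma shows that an average bound is enough. Its proof uses the exchangeable pair given by a random transposition, as in Stein's method [4].

**Lemma 3.3.** *Suppose that, for each choice of slot pairs, $\psi_t$ depends only on $t$ and $i_t$. Suppose also that $\psi_t\le\beta$ and that $S=\sum_{t\geq1}\psi_t$ has conditional mean at most $\beta$. Then $\mathcal E\lesssim\beta\,\Gamma$.*

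**Proof.** By Cauchy–Schwarz, $\mathcal E\le4\,\mathbb E\Lambda S$. Fix the slot pairs. For a transposition $\tau$ of two slots, let $S^\tau$ and $\Lambda^\tau$ be the values after the nodes in these slots are exchanged. Since $S$ is a sum of terms that each depend on the node in one slot,
$$\sum_\tau(S-S^\tau)=n(S-\mathbb ES).$$
Each $\tau$ preserves the distribution of the bijection, and $|S-S^\tau|\le2\beta$. Therefore
$$n\,\mathbb E\Lambda(S-\mathbb ES)=\tfrac12\sum_\tau\mathbb E(\Lambda-\Lambda^\tau)(S-S^\tau)\le2\beta\sum_\tau\mathbb E(\Lambda-\Lambda^\tau)_+.$$
If $\Lambda>\Lambda^\tau$, then $\Lambda(\Lambda-\Lambda^\tau)\le\Lambda^2-(\Lambda^\tau)^2$. This is at most the sum of those $f_{st}^2$ for which $\tau$ moves a slot of pair $s$ or pair $t$. Each $(s,t)$ occurs for at most $4n$ transpositions, so $\sum_\tau(\Lambda-\Lambda^\tau)_+\le4n\Lambda$.

It follows that $\mathbb E\Lambda S\le9\beta\,\mathbb E\Lambda$. Average over the slot pairs and apply Lemma 3.1. □

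Call a function $H$ on ordered pairs of distinct elements of an $n$-set *balanced* if all its row and column sums vanish. Equivalently, it is orthogonal to all functions of a single argument. For distinct $i,i',j,j'$, put
$$\nabla H=H(i,j)-H(i',j)-H(i,j')+H(i',j').$$

**Lemma 3.4.** *If $H$ is balanced and $i,i',j,j'$ are uniformly random and distinct, then*
$$\mathbb E[\nabla H\mid i,j]=(\kappa+\kappa')H(i,j)+\kappa'H(j,i),\qquad \kappa=\frac n{n-2},\quad\kappa'=\frac1{(n-2)(n-3)}.$$

**Proof.** The sum of $H(i',j)$ over $i'\notin\{i,j\}$ is $-H(i,j)$, and likewise for $H(i,j')$. The sum of $H(i',j')$ over distinct $i',j'\notin\{i,j\}$ is $H(i,j)+H(j,i)$. □

For the uniform cube we will use the constant
$$c_0:=\frac{4n(n-1)}{N(N-1)}\in[16,40].$$

## 4. Geometry

We can now compare the feasible set with the polytope of lifted partitions.

**Theorem 4.1.** *Let $m_k\ge2$, and define*
$$M_a=\frac1n\sum_{b\ge a}m_b^2,\qquad R=\max_{1\le a\le k}\Bigl(\frac n{m_a}\Bigr)^2\log(2+M_a).$$
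*Then:*

1. *given $Y\in\mathcal F$ and an affine $f$, one can sample in polynomial time a partition with gain $\Gamma\gtrsim(f(\hat Y)-f(Y))/R$;*
2. *$\rho(\mathcal F)\asymp R$.*

**Proof.** *Step 1: a normal form.* On $\mathcal F$, the function $f$ is an affine function of $y$ plus
$$P=\sum_{i\ne j}\sum_{a,b}A(i,j,a,b)\,Y_{ia,jb},\qquad A(i,j,a,b)=A(j,i,b,a).$$
Give arrays the inner product $\langle A,W\rangle_\pi=\sum_{i\ne j}\sum_{a,b}\pi_{ab}AW$. By (2.2), an array that is independent of one of its four arguments contributes a linear function of $y$. We may therefore replace $A$ by its projection onto the orthogonal complement of all such arrays.

The projection preserves the symmetry of $A$. It makes $A$ balanced in $(i,j)$, and also balanced as a function of two distinct slots with labels $a,b$. Since $y$ has fixed row and column sums, we can now write
$$f(Y)-f(\hat Y)=\sum_{i,a}\ell_{ia}y_{ia}+P,\qquad \sum_i\ell_{ia}=0,\quad\sum_am_a\ell_{ia}=0.$$
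Both terms on the right vanish at $\hat Y$. We express each as an average over the uniform cube.

*Step 2: the linear term.* Condition a uniform partition on $x_{ia}=1$. For fixed labels $b,c$, the probability that $x_{jb}=x_{lc}=1$ is then a linear combination of $1$, $[j=i]$ and $[l=i]$, for $j\ne l$. So $P$ has conditional mean zero. The conditional mean of $f-f(\hat Y)$ is thus
$$\phi=\ell_{ia}+\sum_{j\ne i}\sum_b\ell_{jb}\frac{m_b-[a=b]}{n-1}=\frac n{n-1}\,\ell_{ia}.$$

Now condition the cube on $i_t=i$ and on the first slot of pair $t$, with label $a$. Let $z$ be uniform. If $z_t=1$, the resulting bijection is uniform among those that put $i$ in this slot. If $z_t=-1$, it is uniform among all the others. The corresponding means of $f-f(\hat Y)$ are $\phi$ and $-\phi/(n-1)$. Hence $f_t$ has conditional mean $n^2\ell_{ia}/(2(n-1)^2)$, and
$$\sum_{i,a}\ell_{ia}y_{ia}=c_1\,\mathbb E\sum_tf_t\,\frac{y_{i_ta_t}}{p_{a_t}},\qquad c_1=\frac{2(n-1)^2}{Nn}\le4.\tag{4.1}$$

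*Step 3: the quadratic term.* By (2.6), $4f_{st}$ is obtained by applying $\nabla$ to $A$ both in the nodes and in the slots. Write $A^*(i,j,a,b)=A(j,i,a,b)$. Two applications of Lemma 3.4, with the symmetry of $A$, show that $\mathbb E[4f_{st}\mid i_s,i_t,a_s,a_t]$ is the value at $(i_s,i_t,a_s,a_t)$ of
$$\Phi A:=\bigl((\kappa+\kappa')^2+\kappa'^2\bigr)A+2\kappa'(\kappa+\kappa')A^*.$$
The operator $\Phi$ is self-adjoint. Its eigenvalues are $(\kappa+2\kappa')^2$ and $\kappa^2$, on the arrays with $A^*=A$ and $A^*=-A$ respectively. Since $1\le\kappa\le2$,
$$\Phi^{-1}W=c_2W-c_3W^*,\qquad \tfrac18\le c_2\le1,\quad0\le c_3\le2\kappa'.$$
Take $W(i,j,a,b)=Y_{ia,jb}/\pi_{ab}$. Then $P=\langle\Phi A,\Phi^{-1}W\rangle_\pi$, that is,
$$P=c_0\,\mathbb E\sum_{s\ne t}f_{st}\,(c_2W-c_3W^*)(i_s,i_t,a_s,a_t).\tag{4.2}$$
As $m_k\ge2$, we have $\pi_{ab}\ge p_ap_b/2$, and so $|W|\le2/p_k^2$. By Lemma 3.1, the $W^*$ term in (4.2) has absolute value at most
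$$2c_0c_3N\,p_k^{-2}\,\mathbb E\Lambda\lesssim\Gamma/p_k^2.$$

*Step 4: rounding.* With orthonormal vectors $e_0,\dots,e_k$, set
$$\omega_a=\frac{\sqrt{n(n-1)}}{m_a}\Bigl(e_0+\frac{e_a}{\sqrt{m_a-1}}\Bigr),$$
so that $\langle\omega_a,\omega_b\rangle=1/\pi_{ab}$. Define
$$u_t=v_{i_ta_t}\otimes\omega_{a_t},\qquad u_0=\frac{c_1}{c_0c_2}\sqrt{\frac n{n-1}}\;v_0\otimes e_0,\qquad T^2=8R.$$
Then $\|u_0\|<3$ and $\|u_t\|^2\le2y_{i_ta_t}/p_{a_t}^2$, while $T^2>5/p_k^2\ge20$. So Lemma 3.2 applies. The sum of (4.1) and the $W$ term of (4.2) is
$$c_0c_2\,\mathbb E\Bigl[\sum_tf_t\langle u_0,u_t\rangle+\sum_{s\ne t}f_{st}\langle u_s,u_t\rangle\Bigr].$$
Consequently $f(\hat Y)-f(Y)\lesssim R\,\Gamma+\mathcal E$.

If $a_t=a$, then
$$\psi_t\le\frac{2y_{i_ta}}{p_a^2}\exp(-T^2p_a^2/4)\le\frac{2y_{i_ta}}{p_k^2(2+M_a)^2}.$$
Given the slot pairs, $y_{i_ta}$ has mean $p_a$. At most $m_a$ pairs have $a_t=a$, and $m_ap_a=M_a-M_{a+1}$, where $M_{k+1}=0$. Hence the conditional mean of $S$ is at most
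$$\frac2{p_k^2}\sum_a\frac{M_a-M_{a+1}}{(2+M_a)^2}\le\frac2{p_k^2}\int_0^\infty\frac{dx}{(2+x)^2}=\frac1{p_k^2}.$$
Lemma 3.3 with $\beta=2/p_k^2$ gives $\mathcal E\lesssim R\,\Gamma$. This proves 1 and the upper bound in 2.

*Step 5: the lower bound.* Take the cube point with $N=2$, $a_1=a_2=k$ and $v_0+u_1+u_2=0$. Applying (2.5) to $h=Y_{i_1k,i_2k}$ gives
$$\rho(\mathcal F)\ge1/(8p_k^2).\tag{4.3}$$

Fix $a\ge2$. We show that $\rho(\mathcal F)\gtrsim p_a^{-2}\log(2+M_a)$. By (4.3), we may assume that $M_a$ exceeds a large constant.

Choose a maximal family of $N$ disjoint slot pairs with $a_t\ge a$ and $a_t'\ne a_t$. Suppose a slot with label $b\ge a$ is unused. Then all unused slots have label $b$, so all slots with label $1$ are used, and $N\ge m_1\ge m_b$. Whether or not such a slot exists, it follows that $m_a+\dots+m_k\le3N$. Hence $M_a\le3Np_a$.

Take $d$ maximal with $K_d\le M_a/3$, and take $C$ and $u_t$ from Lemma 2.1. Place the nodes in the slots arbitrarily. The function
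$$h(Y)=\sum_{s,t}C_{st}Y_{i_sa_s,i_ta_t}$$
is nonnegative on $\mathcal Q$. Its value at $\hat Y$, averaged over all numberings of the pairs, is $8\mu_1+(\mu_0-\mu_1)\operatorname{trace}C$. Here $\mu_0$ and $\mu_1$ are the mean diagonal and off-diagonal entries of $(\hat Y_{i_sa_s,i_ta_t})$. They satisfy $0\le\mu_1\le\mu_0\le p_a$ and $\mu_1\le2p_a^2$. Some numbering therefore gives
$$h(\hat Y)\le16p_a^2+p_aK_d/N\le17p_a^2.$$
At the cube point with these $u_t$ and with $v_0$ orthogonal to them, $h=(8-d)/4$. By (2.5),
$$\rho(\mathcal F)\ge\rho(\mathcal F^+)\gtrsim p_a^{-2}\log(2+M_a)\qquad(a\ge2,\ M_a\text{ large}).\tag{4.4}$$

Finally, $M_1\le(1+p_1^2/p_2^2)M_2$. So $p_1^{-2}\log(2+M_1)\le p_2^{-2}(1+\log(2+M_2))$, which covers $a=1$. □

**Remark 4.1.** For $m_k\ge2$, the theorem contains the minimal face property of [22]. Indeed, every $Y\in\mathcal F$ satisfies $Y+(\rho-1)\hat Y\in\rho\mathcal Q$. Hence the range of $Y$ lies in the sum of the ranges of the $Y_X$, which is the range of $\hat Y$.

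**Remark 4.2.** The hypothesis $m_k\ge2$ is necessary. If $m_k=1$, then $Y_{1k,2k}$ vanishes on $\mathcal Q$. At a tensor point with $\xi_2=-\xi_1$ it equals $p_k(2p_k-1)<0$. Thus $\rho(\mathcal F)=\infty$.

## 5. The bound for the cut weight

For cut functions the ratio can be much smaller, and sets of size one are allowed. Put
$$\sigma_1=\sum_{a:\,m_a\ge2}m_a,\qquad \sigma_2=\sum_{a:\,m_a\ge2}m_a^2.$$
Then $\sigma_2\ge2\sigma_1$ and $q\le\sigma_2/n^2$. Below, $\langle\cdot,\cdot\rangle$ on matrices is the trace inner product, and the matrix $C$ of Lemma 2.1 is indexed by the nodes $1,\dots,N$.

**Lemma 5.1.** *Let $d\ge8$ and $K_d\le N=\min(m_1,r)$. Then some $Y\in\mathcal F^+$ has $\langle C,B\rangle\le3-d/4$.*

**Proof.** Use a cube point with $i_t=t$, $a_t\ge2$, $a_t'=1$, and the vectors $u_t$ of Lemma 2.1 taken orthogonal to $v_0$. Then
$$B_{st}=\tfrac14(1+[a_s=a_t])(1+\langle u_s,u_t\rangle).$$
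Permute the labels $a_t$ at random. Let $\mu\in[0,1]$ be the probability that $a_s=a_t$ for $s\ne t$. The mean of $\langle C,B\rangle$ is
$$\tfrac14(1+\mu)(8-d)+\tfrac12(1-\mu)\operatorname{trace}C\le3-d/4.\qquad\square$$

**Theorem 5.1.** *Let $2\le m_1\le n-2$. Then*
$$\rho_{\rm cut}(\mathcal F)\asymp\begin{cases}\dfrac{n^2}{\sigma_2}\,\log\dfrac{\sigma_2}{\sigma_1}&\text{if }m_1\le n/2,\\[3mm] \dfrac{n^2}{r^2}\,\log\Bigl(2+\dfrac{r^2}n\Bigr)&\text{if }m_1>n/2.\end{cases}$$
*The upper bound is achieved in expectation by polynomial-time rounding. In particular, for equal sizes, $\rho_{\rm cut}(\mathcal F)\asymp k\log(n/k)$.*

**Proof.** *Step 1: removing the linear part.* Let $f=w$ and $Y\in\mathcal F$. Project the weights onto the balanced functions and use (2.3). This writes $w$ as an affine function of $y$ plus $\langle H,B\rangle$, where $H$ is symmetric and balanced, with zero diagonal.

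The dependent rounding of Gandhi et al. [10] samples, in polynomial time, a partition $X'$ with
$$\mathbb EX'=y,\qquad \mathbb Ex'_{ia}x'_{ja}\le y_{ia}y_{ja}\quad(i\ne j).$$
The covariance matrix of each column of $X'$ has zero row sums and nonpositive off-diagonal entries. By diagonal dominance, it is at most twice its diagonal in the semidefinite order. Thus $B'=\mathbb EX'X'^\top$ satisfies $B'-yy^\top\preceq2D$, where $D$ is diagonal with $D_{ii}=1-\sum_ay_{ia}^2\le2(1-y_{i1})$. By (2.3),
$$G:=B-B'+2D\succeq0,\qquad G_{ii}\le2,\qquad\operatorname{trace}G\le4r.$$
Since $w(Y)-\mathbb Ew(X')=\langle H,G\rangle$, we obtain
$$w(\hat Y)-w(Y)\le\Gamma-\langle H,G\rangle.\tag{5.1}$$

*Step 2: rounding $G$.* On any cube, $f_{st}=\frac14\langle\delta_s,\delta_t\rangle\nabla H$, with $\nabla H$ evaluated at $i_s,i_s',i_t,i_t'$. Let $G$ be the Gram matrix of $\zeta_1,\dots,\zeta_n$. On the uniform cube, take $u_0=0$ and $u_t=\zeta_{i_t}\otimes\delta_t$, so that $\|u_t\|^2\le4$. Put $\theta=\mathbb E\langle\delta_1,\delta_2\rangle^2$. By Lemma 3.4,
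$$\mathbb E\sum_{s\ne t}f_{st}\langle u_s,u_t\rangle=\frac{\theta(\kappa+2\kappa')}{c_0}\langle H,G\rangle.$$
Whenever all $\|u_t\|\le T$, Lemma 3.2 therefore gives
$$-\theta\langle H,G\rangle\lesssim T^2\Gamma+\mathcal E.\tag{5.2}$$
If $a_1=a_2=a$ and $a_1',a_2'\ne a$, then $\langle\delta_1,\delta_2\rangle\ge1$. As $n-m_a\ge2$, this shows that
$$\theta\ge\tfrac14\sum_{a:\,m_a\ge2}p_a^2(1-p_a)^2.$$
So $\theta\gtrsim\sigma_2/n^2$ if $m_1\le n/2$, and $\theta\gtrsim r^2/n^2$ otherwise. By (5.1) and (5.2), it remains to prove $\mathcal E\lesssim\Gamma$ when $T^2$ is eight times the logarithm in the theorem. In both cases this value exceeds $4$.

*Step 3: the error for $m_1>n/2$.* At most $r$ pairs have $\delta_t\ne0$. For these, $\psi_t\le2G_{i_ti_t}\exp(-T^2/8)$, and for the others $\psi_t=0$. The conditional mean of $S$ is therefore at most
$$r\cdot\frac{8r}{n}\cdot\frac1{2+r^2/n}\le8.$$
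Lemma 3.3 applies with $\beta=8$.

*Step 4: the error for $m_1\le n/2$.* Here $|\Delta_{st}|\le16\exp(-T^2/8)=16\sigma_1/\sigma_2$, and $\mathbb E|\langle\delta_1,\delta_2\rangle|\le4q$. Hence
$$\mathcal E\le4\sigma_1\,\mathbb E|\nabla H|.$$

Choose a maximal family of $\nu$ disjoint quadruples of slots, each with labels of the form $(a,b,a,c)$ where $b,c\ne a$. If no label has two unused slots, then $4\nu\ge\sigma_1/2$. If some label $a$ has two, then at most one slot with another label is unused, so $4\nu\ge n/2-1\ge n/4$. In either case $\nu\ge\sigma_1/16$.

Split each quadruple into the pairs $(a,b)$ and $(a,c)$, and match these two pairs. Matched pairs have $\langle\delta_s,\delta_t\rangle\ge1$. On the resulting random cube, Lemma 3.1 gives $\Gamma\ge\frac\nu2\mathbb E|\nabla H|$. Thus $\mathcal E\lesssim\Gamma$, and the upper bounds are proved.

*Step 5: the lower bound for $m_1\le n/2$.* We have $\sigma_2/n^2\le\bar p\le p_1\le1/2$. If $\bar p\le1/4$, apply (2.5) to $h=B_{12}$ at a tensor point with $\xi_2=-\xi_1$. This gives $\rho_{\rm cut}\ge1/(2q)$. If $\bar p>1/4$, then $\sigma_2/n^2\ge p_1^2>1/16$. In both cases $\rho_{\rm cut}\gtrsim n^2/\sigma_2$, so we may assume that $\sigma_2/\sigma_1$ is large.

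Let $N=\lfloor n/2\rfloor-1\ge n/4$. Take $d$ maximal with $K_d\le\sigma_2/(2\sigma_1)$, a quantity that is at most $m_1/2\le N$. Put
$$h=\sum_{s\ne t}C_{st}B_{st}+K_d\sigma_1/N^2.$$
At a partition, only the sets of size at least two contribute to the sum. Apply part 1 of Lemma 2.1 to each of them, and bound the at most $\sigma_1$ omitted diagonal terms by part 4. This shows that $h\ge0$ on $\mathcal Q$.

Now $K_d\sigma_1/N^2\le8\sigma_2/n^2\le4$ and $|\operatorname{trace}C|\le1$. So $h(\hat Y)\le17\sigma_2/n^2$. At a tensor point with $\xi_t=u_t$ for $t\le N$, (2.7) gives
$$h\le8\bar p-(1-\bar p)d+1+4\le9-d/2.$$
The bound follows from (2.5).

*Step 6: the lower bound for $m_1>n/2$.* Put $p=r/n$ and $\lambda=r/m_1\le\min(1,2p)$. On $\mathcal F$, define
$$x_i=1-y_{i1},\qquad\tilde x_i=(1+\lambda)\frac{n-(Be)_i}{m_1}-\lambda.$$
By (2.3), $\tilde x_i$ is the average, with weights $y_{ia}$, of the numbers $(1+\lambda)(n-m_a)/m_1-\lambda$. This number is $\lambda^2$ for $a=1$, and it lies in $[1,1+\lambda+\lambda^2]$ for $a\ge2$. Hence
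$$0\le\tilde x_i-x_i\le\lambda x_i+\lambda^2.$$
Define also
$$Z_{ij}=x_i+x_j-1+B_{ij}=\langle v_0-v_{i1},v_0-v_{j1}\rangle+\sum_{a\ge2}Y_{ia,ja}.$$
The matrix $\tilde Z_{ij}=\tilde x_i+\tilde x_j-1+B_{ij}$ depends only on $B$. At a partition, $Z$ is a sum of outer squares of nonnegative vectors. At $\hat Y$, we have $Z_{ii}=2p$, $0\le Z_{ij}\le2p^2$ for $i\ne j$, and $\tilde x_i-x_i\le6p^2$.

First take $h=\tilde Z_{12}$. It is nonnegative on $\mathcal Q$, and $h(\hat Y)\le14p^2$. At a cube point with $N=2$, $i_t=t$, $a_t'=1$ and $v_0+u_1+u_2=0$, we have $h\le-1/8+4\lambda$. This proves $\rho_{\rm cut}\gtrsim p^{-2}$ when $\lambda\le1/64$. For larger $\lambda$ that bound is trivial. So we may assume that $r^2/n$ is large.

Now take $N=r$, and $d$ maximal with $K_d\le r^2/n=Np$. Let
$$h=\langle C,\tilde Z\rangle=\langle C,Z\rangle+2\sum_i(Ce)_i(\tilde x_i-x_i).$$
Then $h\ge0$ on $\mathcal Q$, and $h(\hat Y)\le16p^2+2pK_d/N+96p^2\le114p^2$. Since $\tilde x_i\le3$, the point of Lemma 5.1 has
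$$h\le(3-d/4)-8+48=43-d/4.$$
The bound follows from (2.5). Note that this last point lies in $\mathcal F^+$. □

**Remark 5.1.** In the excluded cases, $\rho_{\rm cut}(\mathcal F)=\infty$. If $m_1=1$, then $B_{12}$ vanishes on $\mathcal Q$ but is negative at a suitable tensor point. If $m_1=n-1$, then $y$ is an affine function of $B$ by (2.3). So is $2Y_{1k,2k}=y_{1k}+y_{2k}-1+B_{12}$, and Remark 4.2 applies.

## 6. Adding nonnegativity

Inequality constraints were suggested in [22] as a way to strengthen the relaxation. We determine the worst-case effect of $Y\ge0$ in two regimes.

**Theorem 6.1.**

1. *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $m_k\ge n^{1/2+\varepsilon}$ implies*
$$\rho(\mathcal F^+)\ge c_\varepsilon\,\rho(\mathcal F),\qquad\rho_{\rm cut}(\mathcal F^+)\ge c_\varepsilon\,\rho_{\rm cut}(\mathcal F).$$
2. *If all sets have the same size $m=n/k\ge2$, then*
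$$\rho_{\rm cut}(\mathcal F^+)\asymp k\log(1+n/k^2).$$
*The upper bound is achieved in expectation by polynomial-time rounding.*

**Proof.** The function $h=\langle C,B\rangle$ is nonnegative on $\mathcal Q$, and $h(\hat Y)=8q+(1-q)\operatorname{trace}C$. By Lemma 5.1 and (2.5),
$$\rho_{\rm cut}(\mathcal F^+)\ge\frac{d/4-3}{8q+K_d/N}\qquad\text{if }d\ge16,\ K_d\le N=\min(m_1,r).\tag{6.1}$$

*Part 1.* By Theorems 4.1 and 5.1, we may assume that $n$ is large in terms of $\varepsilon$. We have $M_k\ge n^{2\varepsilon}$ and $R\le p_k^{-2}\log(2+n)$. So the first inequality follows from (4.4) with $a=k$.

If $m_1>n/2$, then $r^2/n\ge n^{2\varepsilon}$, and the second inequality follows from the end of Step 6 above. If $m_1\le n/2$, then $N=m_1$ and $qN\ge m_k^2/(2n)\ge n^{2\varepsilon}/2$. Take $d$ maximal with $K_d\le qN$. Then (6.1) gives $\rho_{\rm cut}(\mathcal F^+)\gtrsim\varepsilon q^{-1}\log n$, while Theorem 5.1 gives $\rho_{\rm cut}(\mathcal F)\lesssim q^{-1}\log n$.

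*Part 2, lower bound.* Here $N=m$ and $q\le1/k$. With $d=16$, (6.1) gives $\rho_{\rm cut}(\mathcal F^+)\gtrsim\min(k,m)$; for $m<K_{16}$ this is trivial. This suffices when $m/k$ is bounded. Otherwise take $d$ maximal with $K_d\le m/k$ in (6.1).

*Part 2, upper bound for $m>k$.* Let $Y\in\mathcal F^+$. Then
$$B\succeq0,\qquad B\ge0,\qquad B_{ii}=1,\qquad Be=me.\tag{6.2}$$
As the row sums of $B$ are fixed, $w(\hat Y)-w(Y)=-\langle H,B\rangle$, with $H$ as in Section 5.

Apply Step 2 of the proof of Theorem 5.1 with $G=B$. Now $\|u_t\|^2\le2$, so we may take $T^2=4\log L$, where $L=2+m/k$. Put $b_{st}=B_{i_si_t}\,[\langle\delta_s,\delta_t\rangle\ne0]$. The last assertion of Lemma 3.2 gives $|\Delta_{st}|\le8b_{st}/L$.

Mark each $\{s,t\}$ independently with probability $b_{st}/(24L)$. Let $\mathcal M$ consist of the marked edges that meet no other marked edge. Condition on the nodes and slots of pairs $s$ and $t$. For each of the at most $(n-4)/2$ other indices $l$, both $b_{sl}$ and $b_{tl}$ have mean at most
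$$\frac m{n-4}\cdot\frac{4m}{n-4}.$$
Such indices exist only if $n\ge6$, so these means add up to at most $12m/k$. Hence $\{s,t\}\in\mathcal M$ with conditional probability at least $b_{st}/(48L)$. Lemma 3.1 yields
$$\mathcal E\le\frac8L\,\mathbb E\sum_{s\ne t}|f_{st}|\,b_{st}\le384\,\Gamma.$$
Since $\theta\gtrsim1/k$, (5.2) gives $-\langle H,B\rangle\lesssim k\log(2+m/k)\,\Gamma$.

*Part 2, upper bound for $m\le k$.* It suffices to show that $-\langle H,B\rangle\lesssim m\Gamma$. Let $N=\lfloor n/2\rfloor$. Among the adjacency matrices of matchings with $N$ edges on the nodes, compute one, $M$, that minimizes $\langle H,M\rangle$. The average over all such matchings is zero, so $\langle H,M\rangle\le0$.

Place $\lfloor m/2\rfloor$ randomly chosen edges of $M$ inside each set, and fill the remaining slots at random. The ends of an edge of $M$ share a set with some probability $q_1\ge k\lfloor m/2\rfloor/N\ge2/3$. By symmetry, any other two matched nodes share a set with a common probability $q_2$. Counting the nodes that share a set with a given matched node gives
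$$q_2\le\frac{m-1-q_1}{n-3}\le\frac{m-5/3}{m^2-3}\le\frac13.$$
If $n$ is odd, all pairs that contain the unmatched node also have a common probability. Since $H$ is balanced, the gain is $-(q_1-q_2)\langle H,M\rangle$. Thus $\Gamma\ge-\langle H,M\rangle/3$.

Consider the nonnegative edge weights
$$x_{ij}=\frac{2N}n\Bigl(\frac3{4(n-1)}+\frac{B_{ij}}{4(m-1)}\Bigr)\qquad(i\ne j).$$
Every node has weighted degree $2N/n\le1$, and the total weight is $N$. For a set of $l$ nodes with $2\le l\le n-2$, twice the weight inside the set is at most
$$l-\frac{3l(n-l)}{4(n-1)}\le l-1.$$
For odd $l\in\{n-1,n\}$ it is exactly $l-1$.

By Edmonds' theorem [8], nonnegative weights with degrees at most $1$, and with weight at most $(l-1)/2$ inside every set of odd size $l$, form a convex combination of matchings. Here all these matchings must have $N$ edges. Therefore
$$\langle H,M\rangle\le\frac{2N}n\cdot\frac{\langle H,B\rangle}{4(m-1)},$$
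and $-\langle H,B\rangle\le15\,m\Gamma$. □

**Remark 6.1.** The upper bound in part 2 uses only (6.2), and every point of $\mathcal F^+$ satisfies (6.2). So the same order holds for the relaxation of Karisch and Rendl [14] defined by these constraints.

## 7. Conclusion

For sets of size at least two, we have replaced the relative interior property of the barycenter by an inclusion whose dilation factor is optimal up to a constant. We have also found the order of the worst-case ratio for cut objectives whenever it is finite. For $k$ equal sets of size at least two, the results are as follows.

| Objectives | Relaxation | Order of the ratio |
|---|---|---|
| all quadratic functions | $\mathcal F$ | $k^2\log(n/k)$ |
| cut weights | $\mathcal F$ | $k\log(n/k)$ |
| cut weights | $\mathcal F^+$ | $k\log(1+n/k^2)$ |

The second row can be of order $n$, while the third is always $O(\sqrt n)$. We have not tried to optimize the absolute constants. The orders of $\rho(\mathcal F^+)$ and $\rho_{\rm cut}(\mathcal F^+)$ for arbitrary sizes are not determined here.

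## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $p_a$, $r$ | $m_a/n$ and $n-m_1$ |
| $\mathcal Q$, $\hat Y$ | convex hull and barycenter of the lifted partitions |
| $\mathcal F$, $\mathcal F^+$ | the SDP feasible set and its nonnegative part |
| $y$, $B$ | first moments, and the sum of the diagonal blocks of $Y$ |
| $\pi_{ab}$ | probability that two given nodes receive labels $a,b$ |
| $q$ | probability that two given nodes share a set |
| $\rho$, $\rho_{\rm cut}$ | the ratios defined by (2.4) |
| $K_d$, $C$ | the constant and the matrix of Lemma 2.1 |
| $f_t$, $f_{st}$, $\Lambda$ | coefficients of $f$ on a cube, and the norm of $(f_{st})$ |
| $\Gamma$, $\mathcal E$ | gain of the rounded partition, and truncation error |
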